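# SUPERQUADRATIC STEP-SIZES FOR NEWTON'S ALGORITHM IN EUCLIDEAN JORDAN ALGEBRAS, AND THEIR LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far step-sizes alone can improve the quadratic convergence of Newton's algorithm for $\operatorname{tr}(x)-\log\det(x)$ on an $n$-dimensional affine slice of a symmetric cone. An example shows that, in the worst case, no step-sizes beat the exponent $2^k$ of $k<n$ full steps. For $k=n$ this exponent can always be beaten. On every slice and from every point near the minimum, $n$ step-sizes computed from the Jordan product reduce the Newton decrement $\lambda$ to $O(\lambda^{2^n+\gamma})$, where $\gamma=2^{-n^2}$. The resulting R-order is greater than two. Along each fixed ray the exponent is $2^n+1$, which is best possible for step-sizes fixed from one reading of accuracy $\lambda^2$. Finally, no rule with values in $[0,2]$ that reads the iterates with accuracy $\lambda^\sigma$, $\sigma\ge1$, guarantees an order above $2\sigma^{1/n}$ on the example.

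**1. Introduction.** The question studied here goes back to the computation of grasping forces for a robot hand. Buss, Hashimoto and Moore [4] expressed the friction constraints by positive definite matrices and solved the resulting convex problem with gradient methods. Helmke, Hüper and Moore [8] raised the rate from linear to quadratic by a damped Newton algorithm. Helmke, Ricardo and Yoshizawa [9] then extended that algorithm to the function

$$\Phi(x)=\operatorname{tr}(x)-\log\det(x) \qquad (*)$$

on an affine slice of the cone of any Euclidean Jordan algebra. Their result rests on the choice of a step-size, and one may ask whether a better choice gives a higher order.

In one variable it does, since Halley's cubically convergent method is Newton's method with a step-size [7]. In several variables the second order error of a Newton step is generally not parallel to the step, so a scalar factor cannot remove it. The known estimates for self-concordant functions concern the constant of quadratic convergence. Hildebrand [10] determined the damping that is best for one step in the worst case, and Dvurechensky and Nesterov [6] proved a quadratic estimate for the standard damping.

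More is known for matrix iterations that split into scalar recursions. Scaling accelerates Newton's iteration for the inverse [14] and can make the iteration for the polar factor terminate [13]. Affine constraints generally destroy this splitting. For gradient descent, step-sizes planned over many iterations improve the rate [1]. On the negative side, Arjevani, Shamir and Shiff [2] showed that second order methods need at least a constant times $\log\log(1/\varepsilon)$ steps on smooth strongly convex functions of large enough dimension.

In this paper we show that the dimension $n$ of the slice is the exact worst-case threshold. On a simple example, $k<n$ steps leave an error of order $\lambda^{2^k}$, whatever their sizes. On every slice, however, a cycle of $n$ steps can be arranged so that the term of order $\lambda^{2^n}$ cancels. No genericity of the slice or of the starting point is needed. This gives an R-order above two in every dimension, with unchanged Newton directions and step-sizes tending to one. We also show that at a fixed relative working precision the attainable order tends to two as $n\to\infty$.

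These are results on what step-sizes can achieve, and no practical saving is claimed. We give closed formulas for a single friction cone. In general our step-sizes require the global minimization of an explicit function of $n$ variables. The exact optimal order for fixed $n$ is not determined.

Section 2 fixes notation and introduces the example. Section 3 derives the error recursion and proves the cancellation theorem. The step-sizes are constructed in Section 4, the lower bounds are proved in Section 5, and Section 6 contains the convergence theorem.

**2. Preliminaries.** We use the notation of [9] and refer to [5] for Jordan algebras. Let $V$ be a Euclidean Jordan algebra with unit $e$, scalar product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, open cone $\Omega$ and quadratic representation $P(x)$. The eigenvalues of multiplication by $x$ are means of pairs of eigenvalues of $x$. Hence

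$$\|x\circ y\|\le\|x\|\,\|y\|. \tag{1}$$

Let $\mathcal C\ne\emptyset$ be the intersection of $\Omega$ with an affine subspace. Denote its tangent space by $T$ and let $n=\dim T\ge1$. The function $(*)$ has a unique minimum $x^*$ on $\mathcal C$. With $\Delta(x)\in T$ the Newton direction, the algorithm is

$$x_{k+1}=x_k+\alpha_k\Delta(x_k). \tag{2}$$

The local norm is $\|\xi\|_x=\|P(x^{-1/2})\xi\|$, and the Newton decrement is $\lambda_0(x)=\|\Delta(x)\|_x$. By Theorem 3 of [9], the step-size

$$\alpha_0^*(x)=\frac{1+2\lambda_0(x)-\sqrt{1+4\lambda_0(x)}}{2\lambda_0(x)^2} \tag{3}$$

gives quadratic convergence to $x^*$ from every $x_0\in\mathcal C$.

**Definition 1.** *A sequence $x_k\to x^*$ has order (R-order) at least $\rho$ if $\lambda_0(x_k)\le\theta^{\rho^k}$ for some $\theta\in(0,1)$ and all large $k$.*

**Definition 2.** *Let $\sigma\ge1$. A reading of $x\in\mathcal C$ of precision $\sigma$ is any $\hat x\in\mathcal C$ with $\|\hat x-x\|_x\le\lambda_0(x)^\sigma$. A rule of precision $\sigma$ selects $\alpha_k=\psi_k(\hat x_0,\dots,\hat x_k)$ from such readings of $x_0,\dots,x_k$.*

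Such a rule sees $\sigma$ times as many digits as are currently correct. The functions $\psi_k$ are arbitrary and may depend on the problem. The step (2) itself is always carried out exactly.

**Example 1.** Let $V$ have rank $r\ge n$, for instance the algebra of $\lceil n/2\rceil$ friction cones. Choose a Jordan frame $e_1,\dots,e_r$ and put

$$\mathcal C=\Big\{e-\sum_{i=1}^n d^{(i)}e_i \;:\; d^{(i)}<1\Big\}.$$

Then $x^*=e$ and $\lambda_0(x)=\|d\|$, where $d=(d^{(1)},\dots,d^{(n)})$. A step of size $\alpha$ acts on each coordinate of $d$ by

$$f_\alpha(a)=(1-\alpha)a+\alpha a^2. \tag{4}$$

The choice $\alpha=1/(1-d^{(i)})$ sets the $i$-th coordinate to zero for good. With exact data this problem is therefore solved in $n$ steps near $x^*$. An asymptotic lower bound needs some restriction, such as that of Definition 2.

We also need two facts on Stiefel–Whitney classes $w_i$; see [11], Chapter 17. All cohomology has coefficients in $\mathbb Z/2$.

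(a) Let $E$ be a real vector bundle of rank two over a compact manifold $M$. Let $\omega$ be the class $w_1$ of the tautological line bundle on the projective bundle $\mathbb P(E)$. Then $H^*(\mathbb P(E))$ is a free $H^*(M)$-module with basis $1,\omega$, and $\omega^2=w_1(E)\omega+w_2(E)$.

(b) If $L$ is a real line bundle with $w_1(L)^n\neq0$, then every continuous section of $(L^*)^{\oplus n}$ has a zero.

**3. Error Recursion and Properties.** Fix a base point $\hat x\in\mathcal C$, $\hat x\neq x^*$. Let $\Pi$ be the orthogonal projection of $V$ onto the $n$-dimensional space $W=P(\hat x^{-1/2})T$. Define

$$u=\Pi(e-\hat x),\qquad q(y)=\Pi(y^2),\quad y\in W.$$

By (1),

$$\|q(y)-q(y')\|\le(\|y\|+\|y'\|)\,\|y-y'\|. \tag{5}$$

Introduce affine coordinates $z\in W$ by $x=P(\hat x^{1/2})(e+z)$. Then

$$\Phi(x)=\Phi(\hat x)+\langle\hat x,z\rangle-\log\det(e+z).$$

For $\|z\|<1$ the point $x$ lies in $\mathcal C$, and the gradient with respect to $z$ is

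$$F(z)=-u+z-q(z)+\Pi(z^3-z^4+\cdots).$$

Thus $DF(0)=I$, the Newton direction at $z=0$ is $u$, and $\lambda:=\lambda_0(\hat x)=\|u\|$. By (1), the first three derivatives of $F$ are bounded on $\|z\|\le1/2$ by absolute constants.

Let $z^*$ be the coordinate of $x^*$. We call $d=z^*-z$ the *error* of $x$.

**Lemma 1.** *The following hold for $\lambda$ below an absolute constant, with absolute implied constants. We have $z^*=u+O(\lambda^2)$. If $\|d\|\le2\lambda$, then $x\in\mathcal C$, the norms $\|\cdot\|_x$ and $\|\cdot\|_{\hat x}$ agree on $T$ up to a factor $1+O(\lambda)$, and*

$$\lambda_0(x)=(1+O(\lambda))\|d\|,\qquad \Phi(x)-\Phi(x^*)=(\tfrac12+O(\lambda))\|d\|^2. \tag{6}$$

*A step from such an $x$ with $\alpha=1-\tau$, $|\tau|\le1$, produces the error*

$$d^+=\tau d+q(d)+O\big((\lambda+|\tau|)\|d\|^2\big). \tag{7}$$

*Proof.* The map $z\mapsto z-F(z)=u+O(\|z\|^2)$ is a contraction of the ball $\|z\|\le2\lambda$. Its fixed point is $z^*$, which proves the first claim.

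If $\|d\|\le2\lambda$, then $\|z\|\le4\lambda$. On this ball $DF(z)=I+O(\lambda)$ and $D^2F(z)(d,d)=-2q(d)+O(\lambda\|d\|^2)$. The first relation gives the comparison of norms and the estimate for $\Phi$. Expanding $F(z+d)=0$ at $z$, we find the Newton direction

$$-DF(z)^{-1}F(z)=d-q(d)+O(\lambda\|d\|^2).$$

This gives the estimate for $\lambda_0(x)$. Subtracting $1-\tau$ times this vector from $d$ gives (7). □

The leading part of (7) is the recursion

$$y_0=v,\qquad y_{j+1}=t_jy_j+q(y_j), \tag{8}$$

with one real control $t_j$ per step. For a linear map in place of $q$, real controls need not bring $y_j$ to zero, as a plane rotation shows. For a quadratic map they always can. A related classical fact is that every nonzero finite-dimensional real algebra has a nonzero element that is idempotent or has square zero [12]. We need to reach a multiple of such an element from a prescribed vector.

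**Theorem 1.** *Let $q$ be any homogeneous quadratic map of an $n$-dimensional real vector space $W$ into itself. For every $v\in W$ there are real numbers $t_0,\dots,t_{n-1}$ such that $y_n=0$ in (8).*

*Proof.* Let $B$ be the symmetric bilinear map with $B(y,y)=q(y)$. We construct compact manifolds $M_j$, real line bundles $L_j\to M_j$, and continuous maps $g_j:L_j\to W$ that are linear on fibres.

Let $M_0$ be a point, $L_0=\mathbb R$ and $g_0(a)=av$. Given the $j$-th stage, put

$$E_j=L_j\oplus(L_j\otimes L_j),\qquad M_{j+1}=\mathbb P(E_j),$$

and let $L_{j+1}$ be the tautological bundle. Its fibres are lines in the fibres of $E_j$. Define $g_{j+1}$ by restricting to these lines the fibrewise linear map

$$(\ell,\ \ell'\otimes\ell'')\longmapsto g_j(\ell)+B\big(g_j(\ell'),g_j(\ell'')\big).$$

Write $\omega_j=w_1(L_j)$. The square of a real line bundle is trivial, so $w_1(E_j)=\omega_j$ and $w_2(E_j)=0$. By (a), $\omega_{j+1}^2=\omega_j\omega_{j+1}$, and therefore

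$$\omega_{j+1}^{\,j+1}=\omega_j^{\,j}\,\omega_{j+1}.$$

Starting from $\omega_0^0=1$, the freeness in (a) gives $\omega_n^n\ne0$ by induction. The map $g_n$ is a section of $L_n^*\otimes W\cong(L_n^*)^{\oplus n}$. By (b), it vanishes at some point of $M_n$.

Over the projection of this point to $M_j$, choose a nonzero vector $\ell_j\in L_j$, with $\ell_0=1$. Then $\ell_{j+1}=(a_j\ell_j,\,b_j\,\ell_j\otimes\ell_j)$ with $(a_j,b_j)\ne(0,0)$. The vectors $h_j=g_j(\ell_j)$ satisfy

$$h_0=v,\qquad h_{j+1}=a_jh_j+b_jq(h_j),\qquad h_n=0.$$

Suppose $h_j=\kappa y$ with $\kappa\neq0$. If $b_j=0$, then $h_{j+1}=a_j\kappa y$ with $a_j\kappa\ne0$. Otherwise

$$h_{j+1}=b_j\kappa^2\Big(\frac{a_j}{b_j\kappa}\,y+q(y)\Big). \tag{9}$$

After deleting the steps with $b_j=0$ and rescaling, we obtain a solution of (8) that reaches zero in at most $n$ steps. It then stays at zero. □

The controls in Theorem 1 come with no bound on their size. To deal with this we use the following estimate. From now until the end of Section 4, constants depend only on the number of steps.

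**Lemma 2.** *Let $q$ satisfy (5), and let $\|v\|=1$, $R\ge1$, $0\le\delta\le1$ and $|t_j|\le R^{2^j}$ for $j<N$. Suppose that*

$$\|\tilde y_0-v\|\le\delta R,\qquad \|\tilde y_{j+1}-t_j\tilde y_j-q(\tilde y_j)\|\le\delta R^{2^{j+1}}\quad(j<N).$$

*Then the solution of (8) satisfies $\|\tilde y_N-y_N\|\le C\delta R^{2^N}$.*

*Proof.* Divide $y_j$, $\tilde y_j$ and $t_j$ by $R^{2^j}$. The recursion keeps its form, the controls lie in $[-1,1]$, and the defects are at most $\delta$. Both sequences are then bounded in terms of $N$. By (5), $\|\tilde y_{j+1}-y_{j+1}\|\le C\|\tilde y_j-y_j\|+\delta$, and the claim follows by induction. □

**4. Cyclic Step-Size Selection.** Take $v=u/\lambda$ in (8). For $t\in\mathbb R^N$ write $y_N(t)$ for the final vector, and put

$$R(t)=\max\Big\{1,\ \max_{j<N}|t_j|^{2^{-j}}\Big\}.$$

With $t$ we associate the step-sizes

$$\alpha_j=1-t_j\lambda^{2^j},\qquad j=0,\dots,N-1. \tag{10}$$

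**Proposition 1.** *Let $\lambda$ be small enough in terms of $N$, let $\lambda R(t)^2\le2$, and let $x_0\in\mathcal C$ satisfy $\|x_0-\hat x\|_{\hat x}\le2\lambda^2$. Then $|1-\alpha_j|\le\sqrt{2\lambda}$, the iterates defined by (2) and (10) stay in $\mathcal C$, neither $\Phi$ nor $\lambda_0$ increases along them, and*

$$\lambda_0(x_N)\le C\lambda^{2^N}\Big(\|y_N(t)\|+\lambda R(t)^{2^N}\Big). \tag{11}$$

*Proof.* Put $\mu=\lambda R(t)$, so that $\lambda\le\mu\le\sqrt{2\lambda}$. The numbers $\tau_j=1-\alpha_j$ satisfy $|\tau_j|\le\mu^{2^j}$. The initial error is $d_0=u+O(\lambda^2)$, so $\|d_0\|\le2\lambda$. By (7),

$$\|d_{j+1}\|\le|\tau_j|\,\|d_j\|+2\|d_j\|^2\le\tfrac12\|d_j\|.$$

Hence Lemma 1 applies at each step, and monotonicity follows from (6). The first inequality also gives $\|d_j\|\le C\mu^{2^j}$.

The remainder in (7) at step $j$ is $O(\lambda\mu^{2^{j+1}})$. For $j\ge1$ this holds because $|\tau_j|\le\mu^2\le2\lambda$. For $j=0$ the remainder is $O(\mu\lambda^2)$, and $\mu\lambda^2\le\lambda\mu^2$. Now apply Lemma 2 to $\tilde y_j=d_j/\lambda^{2^j}$ with $\delta=C\lambda$, and use (6). □

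**Example 2.** Let $V$ have rank two, as for one point contact or one soft finger. Then $y^2=\operatorname{tr}(y)y-\det(y)e$. With $h=\Pi e$ we get $q(y)=\operatorname{tr}(y)y-\det(y)h$. The control $t_0=-\operatorname{tr}(v)$ gives $y_1=-\det(v)h$, and $t_1=\det(v)(\operatorname{tr}h-\det h)$ gives $y_2=0$. Both controls are bounded by absolute constants. By Proposition 1, the two step-sizes

$$\alpha_0=1+\operatorname{tr}(u),\qquad \alpha_1=1-\det(u)\,(\operatorname{tr}h-\det h)$$

reduce a small decrement $\lambda$ to $O(\lambda^5)$. Repeating them gives local order at least $\sqrt5$.

In the general case take $N=n$ and minimize the bound (11). The function

$$\Psi(t)=\|y_n(t)\|+\lambda R(t)^{2^n} \tag{12}$$

is continuous and tends to infinity with $t$, so it has a minimizer. A *cycle based at $\hat x$* consists of the $n$ steps (10) for any such minimizer. It is computed from $u$ and $q$ alone. Since $\Psi(0)\le1+\lambda\le2$, the hypothesis $\lambda R(t)^2\le2$ holds.

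**Proposition 2.** *For $\lambda$ small enough in terms of $n$, we have $\min\Psi\le C\lambda^\gamma$, where $\gamma=2^{-n^2}$.*

*Proof.* The idea is that a very large control hardly changes the line spanned by $y_j$, so the corresponding step can be omitted.

Take the solution from Theorem 1, stop it at the first index $m\le n$ with $y_m=0$, and normalize its vectors. We obtain unit vectors $v_0=v,\dots,v_{m-1}$ and numbers $s_j\in\mathbb R$, $\beta_j>0$ with

$$s_jv_j+q(v_j)=\beta_jv_{j+1}\quad(j<m-1),\qquad s_{m-1}v_{m-1}+q(v_{m-1})=0.$$

In particular $|s_{m-1}|\le1$. Put

$$S_i=\lambda^{-2^{-(n+1)i}},\qquad i=0,\dots,n.$$

The $n$ intervals $(S_i,S_{i-1})$ are disjoint and lie in $(1,\infty)$. Hence one of them contains none of the numbers $|s_j|$. Denote it by $(S,S')$. Then $S'=S^{2^{n+1}}\le1/\lambda$ and $S\ge S_n$.

Let $j_0<\dots<j_{l-1}=m-1$ be the indices with $|s_j|\le S$. For any other $j$, the vector $v_{j+1}$ is the normalization of $\pm v_j+q(v_j)/|s_j|$, so it lies within $2/S'$ of $\pm v_j$. Consequently

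$$v_{j_0}=\pm v+O(1/S'),\qquad v_{j_{k+1}}=\pm v_{j_k+1}+O(1/S')\quad(k<l-1).$$

With the signs occurring here, put $\kappa_0=\pm1$ and $\kappa_{k+1}=\pm\kappa_k^2\beta_{j_k}$. Define

$$\tilde y_k=\kappa_kv_{j_k},\qquad t_k=\kappa_ks_{j_k}\qquad(k<l),$$

and $\tilde y_k=0$, $t_k=0$ for $k\ge l$. Since $\beta_{j_k}\le S+1\le2S$, we have $|\kappa_k|\le(2S)^{2^k-1}$, and thus $R(t)\le2S$.

For $k<l-1$,

$$t_k\tilde y_k+q(\tilde y_k)=\kappa_k^2\beta_{j_k}v_{j_k+1}=\tilde y_{k+1}+O(|\kappa_{k+1}|/S').$$

For $k\ge l-1$, both $t_k\tilde y_k+q(\tilde y_k)$ and $\tilde y_{k+1}$ vanish. Lemma 2 applies with $R=2S$ and $\delta=C/S'$, which is at most one for small $\lambda$. As $\tilde y_n=0$, it gives $\|y_n(t)\|\le CS^{2^n}/S'$. Using $\lambda\le1/S'$, we conclude that

$$\Psi(t)\le C\,\frac{S^{2^n}}{S'}=CS^{-2^n}\le CS_n^{-2^n}=C\lambda^{\gamma}.\qquad\square$$

**5. Lower Bounds.** This section concerns Example 1. We write $d_k\in\mathbb R^n$ for the coordinate vector of $x_k$, so that $\lambda_0(x_k)=\|d_k\|$.

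**Theorem 2.** *For almost every $v\in\mathbb R^n$ there is $c>0$ such that the following hold for all $\varepsilon,\delta\in(0,c]$ and all real $\alpha_0,\dots,\alpha_{n-1}$.*

*(i) If $d_0=\varepsilon v$, then $\|d_k\|\ge c\,\varepsilon^{2^k}$ for every $k<n$.*

*(ii) For at least one of the starts $d_0=\varepsilon v$ and $d_0=(1+\delta)\varepsilon v$, we have $\|d_n\|\ge c\,\delta\,\varepsilon^{2^n}$.*

*Proof.* Let the coordinates $v^{(1)},\dots,v^{(n)}$ be algebraically independent over $\mathbb Q$. This holds for almost every $v$. Put $\kappa_0=\varepsilon$, and define $\kappa_{j+1}>0$ and unit vectors $(a_j,b_j)\in\mathbb R^2$ by

$$\kappa_{j+1}(a_j,b_j)=\big((1-\alpha_j)\kappa_j,\ \alpha_j\kappa_j^2\big).$$

One of $|1-\alpha_j|$ and $|\alpha_j|$ is at least $1/2$. Hence $\kappa_{j+1}\ge\frac12\min\{\kappa_j,\kappa_j^2\}$, and so $\kappa_j\ge2(\varepsilon/2)^{2^j}$. Define polynomials by $p_0(z)=z$ and $p_{j+1}=a_jp_j+b_jp_j^2$. By (4), a coordinate with initial value $\varepsilon z$ equals $\kappa_jp_j(z)$ after $j$ steps.

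Now let $(a_j,b_j)_{j<n}$ range over the whole torus of $n$ unit circles. As in (9), $p_k$ is a nonzero multiple of a polynomial $\pi_m$ with $m\le k$, where

$$\pi_0(z)=z,\qquad \pi_{j+1}=\pi_j(\pi_j+t_j),\qquad t_j\in\mathbb R.$$

This polynomial is monic with coefficients in $\mathbb Z[t_0,\dots,t_{m-1}]$.

Suppose that all $v^{(i)}$ are zeros of $\pi_m$. Comparing transcendence degrees shows that $m=n$ and that $t_0,\dots,t_{n-1}$ are algebraically independent. In particular, $-t_j$ is neither zero nor a critical value of $\pi_j$. By induction, all zeros of $\pi_n$ are then simple.

It follows that the continuous functions

$$\max_i|p_k(v^{(i)})|\quad(k<n),\qquad \max_i\big(|p_n(v^{(i)})|+|v^{(i)}p_n'(v^{(i)})|\big)$$

are positive on the torus. By compactness they are at least some $c_1>0$. This proves (i).

For (ii), take an index $i$ attaining the last maximum. If $|p_n(v^{(i)})|\ge c_1\delta/8$, use the first start. Otherwise $|v^{(i)}p_n'(v^{(i)})|\ge c_1/2$, and Taylor's formula gives

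$$|p_n((1+\delta)v^{(i)})|\ge c_1\delta/2-c_1\delta/8-O(\delta^2)\ge c_1\delta/8$$

for small $\delta$, uniformly on the torus. □

To treat infinitely many steps, we need a version of (i) that can be restarted anywhere. Put $J=[-\frac18,\frac14]$. By a *cube of radius $\eta$* we mean a closed ball of radius $\eta$ in the maximum norm.

**Lemma 3.** *Let $\alpha\in[0,2]$, $a\in J$ and $0<r\le1$. Then $f_\alpha(a)\in J$, and the interval $f_\alpha([a-r,a+r])$ has length at least $r^2/2$. Moreover, the image of the complex disc $|z-a|<r$ contains the disc $|z-f_\alpha(a)|<r^2/8$.*

*Proof.* The number $f_\alpha(a)$ lies between $a$ and $f_2(a)=2a^2-a\in[-\frac18,\frac5{32}]$. Write

$$f_\alpha(a+h)-f_\alpha(a)=bh+\alpha h^2,\qquad b=1-\alpha(1-2a).$$

Either $\alpha\ge1/2$ or $b\ge3/8$. Evaluating at $h=0,\pm r$ shows that the length is at least $\max\{2|b|r,\alpha r^2\}\ge r^2/2$.

Finally, consider $bh+\alpha h^2=w$ with $0<|w|<r^2/8$. If $\alpha\ge1/2$, the product of the roots has modulus less than $r^2/4$. Otherwise the reciprocals of the one or two roots add up to $b/w$, so some root satisfies $|h|\le2|w|/b$. In both cases there is a root with $|h|<r$. □

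**Lemma 4.** *There is $c\in(0,1)$, depending only on $n$, with the following property. Every cube $K\subset J^n$ of radius $\eta$ contains a cube $K'$ of radius $c\eta$ such that*

$$\|d_k\|\ge(c\eta)^{2^k},\qquad 0\le k<n,$$

*for all $d_0\in K'$ and all step-sizes in $[0,2]$.*

*Proof.* Let $\Sigma$ be the set of vectors $(\operatorname{Re}\zeta_1,\dots,\operatorname{Re}\zeta_n)$ for which $\zeta_1,\dots,\zeta_n$ are complex zeros of one and the same composition $f_{\alpha_{n-2}}\circ\dots\circ f_{\alpha_0}$, with real $\alpha_j$. Shorter compositions are included, because $f_0$ is the identity.

Each composition is a nonconstant polynomial and has finitely many zeros. Hence $\Sigma$ is semialgebraic of dimension at most $n-1$. It therefore lies in the zero set of a fixed polynomial $H\neq0$; see [3], Section 2.8.

Rescale $K$ to $[-1,1]^n$, and let $a$ maximize $|H|$ on $[-\frac12,\frac12]^n$. All norms on polynomials of degree at most $\deg H$ are equivalent. So the gradient of the rescaled polynomial is bounded on $[-1,1]^n$ by a fixed multiple of $|H(a)|$. In the original scale, the cube of radius $2r$ about $a$ thus lies in $K$ and misses $\Sigma$, where $r=c_2\eta$ and $c_2\in(0,\frac14]$ depends only on $n$.

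Let $\|d_0-a\|_\infty\le r$, and suppose that $\|d_k\|<8(r/8)^{2^k}$ for some $k<n$. Apply the last part of Lemma 3 backwards $k$ times. It places each coordinate of $d_0$ within distance $r$ of a zero of $f_{\alpha_{k-1}}\circ\dots\circ f_{\alpha_0}$. Then $\Sigma$ meets the cube of radius $2r$ about $a$, a contradiction. The lemma follows with $c=c_2/8$. □

**Theorem 3.** *Let $\sigma\ge1$ and $\rho=2\sigma^{1/n}$. Consider any rule of precision $\sigma$ for Example 1 with values in $[0,2]$. Every neighbourhood of $x^*$ contains a start for which, with suitable readings and some $\theta>0$,*

$$\lambda_0(x_k)\ge\theta^{\rho^k}\qquad\text{for all }k.$$

*Proof.* We choose the readings in stages of $n$ steps. A stage begins with a cube $K\subset J^n$ of radius $\eta$. For the first stage, take a small cube about zero.

Let $K'$ be given by Lemma 4, and put

$$r_0=\frac{(c\eta)^\sigma}{2\sqrt n},\qquad r_{k+1}=r_k^2/4.$$

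Choose a cube $K_0\subset K'$ of radius $r_0$. For $k=0,\dots,n-1$, give the centre of $K_k$ to the rule as its next reading, and let $\alpha$ be the answer. By Lemma 3, the image of $K_k$ under this step lies in $J^n$ and contains a cube $K_{k+1}$ of radius $r_{k+1}$.

The reading is admissible for every $d\in K_k$. Indeed, $1-d^{(i)}\ge3/4$, so the reading error in the local norm is at most

$$2\sqrt n\,r_k\le(c\eta)^{\sigma2^k}\le\|d\|^\sigma.$$

The last inequality holds by Lemma 4, since $d$ is the $k$-th iterate of a point of $K'$.

The next stage begins with $K_n$. Its radius is at least $(c'\eta)^{\sigma2^n}$, where $c'=c/(8\sqrt n)$. Since $\sigma2^n=\rho^n$, the initial radii $\eta_l$ of the stages satisfy

$$\log(1/\eta_{l+1})\le\rho^n\big(\log(1/\eta_l)+\log(1/c')\big).$$

Hence $\log(1/\eta_l)=O(\rho^{nl})$.

This construction fixes all readings and all step-sizes. Each chosen cube lies in the image of the preceding one. The starts whose first $m$ iterates lie in the chosen cubes therefore form a decreasing sequence of nonempty compact sets. Take a start in their intersection. All readings are admissible for it, and Lemma 4 gives

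$$\log\frac1{\lambda_0(x_{nl+k})}\le2^k\log\frac1{c\eta_l}=O(\rho^{nl+k}),\qquad 0\le k<n.\qquad\square$$

**6. Main Convergence Theorem.** We now combine the estimates of Section 4 and compare them with the lower bounds.

**Theorem 4.** *For each $n\ge1$ there are constants $\varepsilon_n,C_n>0$ with the following property. Let $V$ be any Euclidean Jordan algebra and $\mathcal C$ any slice of dimension $n$. Let $0<\lambda_0(x_0)\le\varepsilon_n$, and let $\hat x$ be a reading of $x_0$ of precision two, for instance $x_0$ itself. Apply to $x_0$ a cycle based at $\hat x$, and put $\gamma=2^{-n^2}$.*

*(i) The iterates stay in $\mathcal C$, the cost does not increase, $|1-\alpha_j|\le2\sqrt{\lambda_0(x_0)}\le1$, and*

$$\lambda_0(x_n)\le C_n\,\lambda_0(x_0)^{2^n+\gamma}.$$

*(ii) If $x_0=x^*+s\xi$ with a fixed $\xi\in T\setminus\{0\}$, then $\lambda_0(x_n)=O(s^{2^n+1})$ as $s\downarrow0$. Here the constant may depend on the problem and on $\xi$.*

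*(iii) Repeated cycles, stopped if $x^*$ is reached, converge to $x^*$ with order at least $(2^n+\gamma)^{1/n}>2$. The same holds from every start in $\mathcal C$ if the step-size (3) is used until $\lambda_0\le\varepsilon_n$.*

*Proof.* Apply Lemma 1 with base point $x_0$. It shows that $\lambda=\lambda_0(\hat x)$ equals $\lambda_0(x_0)$ up to a factor $1+O(\lamb_0(x_0))$, and that $\|x_0-\hat x\|_{\hat x}\le2\lambda^2$. Proposition 1 therefore applies and gives

$$\lambda_0(x_n)\le C\lambda^{2^n}\min\Psi .$$

Proposition 2 now yields (i).

In (ii) we have $\hat x=x^*+s\xi+O(s^2)$. The projection $\Pi$ depends smoothly on the base point, so $\Pi=\Pi^*+O(s)$, where $\Pi^*$ belongs to $x^*$. Since $\Delta(\hat x)=-s\xi+O(s^2)$, we also have

$$u=-sP\big((x^*)^{-1/2}\big)\xi+O(s^2).$$

Thus $v=v^*+O(s)$ for a fixed unit vector $v^*$ in the range of $\Pi^*$.

Let $t^*$ be given by Theorem 1 for $v^*$ and the map $y\mapsto\Pi^*(y^2)$. The vector $y_n(t^*)$ is a polynomial function of $(\Pi,v)$ that vanishes at $(\Pi^*,v^*)$. Hence $\min\Psi\le\Psi(t^*)=O(s)$, which proves (ii).

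For (iii), put $p=2^n+\gamma$ and $D=C_n^{1/(p-1)}$. We may assume $D\ge1$ and $D\varepsilon_n\le1/2$. Induction with (i) gives $D\lambda_0(x_{nl})\le2^{-p^l}$. The decrement does not increase within a cycle, so the order is at least $p^{1/n}$. By (6) the cost tends to its minimum, and hence $x_k\to x^*$. The last assertion follows from the convergence result for (3) quoted in Section 2. □

By Theorem 2(i), no cycle shorter than $n$ beats the exponent of full Newton steps on all slices of dimension $n$. The exponent in (ii) is also sharp. For $\delta=\varepsilon\|v\|/2$ and small $\varepsilon$, the first start in Theorem 2(ii) is a reading of precision two of both starts. Any $n$ step-sizes fixed from this reading therefore leave an error of at least a constant times $\varepsilon^{2^n+1}$ for one of them.

Finally, let $\rho(n,\sigma)$ be the supremum of the local orders that rules of precision $\sigma\ge2$, with values in $[0,2]$, guarantee on every slice of dimension $n$. Theorems 3 and 4 give

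$$2<\big(2^n+2^{-n^2}\big)^{1/n}\le\rho(n,\sigma)\le2\sigma^{1/n}.$$

For such rules, the order two of [9] can be improved in every fixed dimension, and it is the largest order that can be guaranteed in all dimensions at once.
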